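\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title{Classification aggregation on large domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surjective classifications of $m\ge3$ objects into $\rho\ge2$ categories cannot be aggregated independently and unanimously without a dictator, unless some classifications are forbidden. We ask how many must be forbidden. Our main theorem assumes only independence and that the aggregate categories have prescribed sizes, which is automatic when $m=\rho$. It states that every domain of density $\delta$ contains a subdomain of density at least $\delta^2$ on which each object is decided by at most one individual. Hence, for $m=\rho$, the largest domain with an anonymous, unanimous and independent aggregator has between $\sqrt{m!}$ and $m^{m/2}$ members. If, in addition, each object must receive a category that someone proposed for it, the domain has fewer than $12^m$ members. This extends the simply exponential bound on the number of stable matchings. Finally, under these same axioms, for arbitrary $m\ge\rho$, a fixed society and $\rho\to\infty$, the largest admissible fraction of classifications passes from $0$ to $1$ at $m=\rho^2\log\rho$.
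\end{abstract}

\section{Introduction}
In the model of \citet{MM}, each of $n$ individuals sorts $m$ objects into $\rho$ categories and leaves no category empty. A classification aggregation function turns these opinions into one classification of the same kind. It is independent if the category of an object depends only on the opinions about that object. \citet{MM} prove that, with three or more categories, independence and unanimity force a dictatorship. For $m>\rho\ge2$, \citet{CHOS} show that unanimity matters little: citizen sovereignty already forces a dictatorship up to a renaming of the categories. \citet{F26} describes all independent aggregators and proves a stability version.

These results let individuals submit every classification. \citet{CHOS} name domain restrictions as a possible way out and note that, apart from \citet{Craven}, this direction is unexplored. We ask how far it can lead. If the domain and the aggregator may both be designed freely, how many classifications can be kept?

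Avoiding a single overall dictator is too modest a goal, since one can split the problem in two and appoint a different dictator for each part. We therefore look for local dictators, who dictate the category of some object whenever the opinions about it lie in a given set of two or more categories. An anonymous aggregator has none.

Our main result, Theorem~\ref{thm:main}, is an impossibility without unanimity that holds on arbitrary domains. It applies whenever the aggregate categories have prescribed sizes, as in the choice of a committee or the assignment of $m$ people to $m$ positions. If the domain contains a fraction $\delta$ of all mappings from objects to categories, then on a fraction at least $\delta^2$ an independent aggregator leaves each object to at most one individual. Under unanimity, avoiding local dictators thus confines the domain to $\rho^{m/2}$ members. The exponent is exact, in two senses. For $m=\rho$, a domain of at least $\sqrt{m!}$ assignments can be aggregated anonymously. For $\rho=2$ and even $m$, the bound is attained.

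Two further theorems concern supportive aggregators, which give each object a category that someone proposed for it. For $m=\rho$, Theorem~\ref{thm:supp} shows that a local dictator appears as soon as the domain has $12^m$ members. The stable matchings of a marriage market can be aggregated anonymously and supportively, so this contains the simply exponential bound of \citet{KOW} on their number. Theorem~\ref{thm:threshold} drops prescribed sizes. For anonymous and supportive aggregation in a fixed society with many categories, it leads to a sharp threshold at $m=\rho^2\log\rho$. Below the threshold almost every classification must be forbidden, and above it almost none.

The model and three examples are in Section~\ref{sec:notions}, and the theorems are proved in Section~\ref{sec:results}. Section~\ref{sec:concl} discusses related work and what remains open.

\section{Basic notions and notation}\label{sec:notions}
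Let $N$ be a set of $n\ge2$ \emph{individuals}, $P$ a set of $\rho\ge2$ \emph{categories} and $X$ a set of $m\ge\rho$ \emph{objects}. A \emph{classification} is a surjection $c:X\to P$, and $\C$ is the set of all of them. A \emph{domain} is a nonempty set $D\subseteq\C$. We write $D_x=\{c(x):c\in D\}$. The \emph{density} of $E\subseteq P^X$ is $\delta(E)=|E|/\rho^m$.

A \emph{classification aggregation function} (CAF) on $D$ is a mapping $\alpha:D^N\to\C$. Its values need not lie in $D$. The \emph{column} of $x$ in a profile $\mathbf c=(c_i)_{i\in N}$ is $\mathbf c_x=(c_i(x))_{i\in N}$. Every element of $D_x^N$ is the column of $x$ in some profile. We say that $\alpha$
\begin{itemize}
\item is \emph{independent} if there are mappings $\alpha_x:D_x^N\to P$ with $\alpha(\mathbf c)(x)=\alpha_x(\mathbf c_x)$ for all $\mathbf c$ and $x$;
\item is \emph{unanimous} if $\alpha(c,\dots,c)=c$ for all $c\in D$;
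\item is \emph{supportive} if $\alpha(\mathbf c)(x)\in\{c_i(x):i\in N\}$ for all $\mathbf c$ and $x$;
\item is \emph{anonymous} if it is invariant under permutations of $N$;
\item \emph{respects quotas} if, for each $p\in P$, the number of objects that $\alpha(\mathbf c)$ puts in $p$ is the same for all $\mathbf c$.
\end{itemize}
Supportiveness implies unanimity. When $m=\rho$, classifications are bijections and every CAF respects quotas.

Let $\alpha$ be independent and let $T\subseteq D_x$ be nonempty. We call $\alpha_x$ \emph{unilateral on $T$} if there are $d\in N$ and $\pi:T\to P$, possibly constant, such that $\alpha_x(t)=\pi(t_d)$ for all $t\in T^N$. If $\pi$ is the identity on $T$, as it must be under unanimity, then $d$ is a \emph{dictator for $x$ on $T$}. A \emph{local dictator} is a dictator for some object on some set of at least two categories.

Logarithms are natural, $H$ is Shannon entropy, and $\KL$ is relative entropy. The following examples supply our lower bounds. Each CAF in them is anonymous and independent, for every $n$.

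\begin{example}[Exchanges by consent]\label{ex:inv}
Let $X=P$, so that each object has a category of its own. Let $D$ be the set of involutions: each individual proposes disjoint pairwise exchanges. Put $\alpha_x(p,\dots,p)=p$, and $\alpha_x(t)=x$ if $t$ is not constant. If everyone sends $x$ to $y$, then everyone sends $y$ to $x$. So the outcome is an involution, and $\alpha$ is a unanimous CAF. Every permutation is a product of two involutions, hence $|D|\ge\sqrt{m!}$.
\end{example}

\begin{example}[Stable matchings]\label{ex:stable}
Let $m=\rho$ and view $X$ and $P$ as the two sides of a marriage market with strict and complete preferences. Let $D$ be the set of stable matchings, and let $\alpha_x$ select the proposed category that $x$ ranks highest. Conway's lattice theorem says that giving each member of one side the better of its partners in two stable matchings yields a stable matching \citep{Knuth}. Thus $\alpha$ is a supportive CAF. Juxtaposing two-by-two markets with two stable matchings each gives $|D|\ge2^{\lfloor m/2\rfloor}$.
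\end{example}

\begin{example}[Reserved objects]\label{ex:blocks}
Partition $X$ into sets $X_p$, $p\in P$, of size at least $\lfloor m/\rho\rfloor$. Let $D$ consist of the mappings that, for every $p$, put some object of $X_p$ in $p$. For $x\in X_p$, let $\alpha_x$ select $p$ if someone proposes it, and otherwise the first proposed category in a fixed order. This is a supportive CAF, and $\delta(D)\ge1-\rho(1-1/\rho)^{\lfloor m/\rho\rfloor}$.
\end{example}

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $\alpha$ be an independent CAF on a domain $D$, and suppose that $\alpha$ respects quotas. Then there are nonempty sets $T_x\subseteq D_x$, $x\in X$, such that each $\alpha_x$ is unilateral on $T_x$ and the subdomain $D'=\{c\in D: c(x)\in T_x\text{ for all }x\}$ satisfies
\[
\delta(D')\ge\delta(D)^2 .
\]
\end{theorem}

The proof rests on three lemmata. The first finds a distribution on $D$ under which the objects are only moderately correlated. The other two show that, on the support of such a distribution, quotas leave no room for two individuals to affect the same object.

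Let $\mu$ be a probability distribution on $D$, with support $\Omega$. Write $\mu_x$ for the law of $c(x)$ when $c$ has law $\mu$. In the real space $L^2(\Omega,\mu)$, let $V_x$ be the subspace of functions that have mean zero and depend only on $c(x)$. Call $\mu$ \emph{$\Lambda$-spectrally independent} if
\begin{equation}\label{eq:spectral}
\Big\|\sum_{x\in X}u_x\Big\|^2\le\Lambda\sum_{x\in X}\|u_x\|^2
\qquad\text{whenever }u_x\in V_x\text{ for all }x.
\end{equation}

\begin{lemma}\label{lem:entropy}
For every domain $D$ and every $\theta\in(0,1)$, there is a $(1/\theta)$-spectrally independent distribution on $D$ whose support $\Omega$ satisfies $\delta(\Omega)\ge\delta(D)^{1/(1-\theta)}$.
\end{lemma}

\begin{proof}
Among the distributions on $D$, let $\mu$ maximize the continuous function
\[
\Phi(\mu)=H(\mu)-\theta\sum_{x\in X}H(\mu_x).
\]
Compare $\mu$ with the uniform distribution on $D$, and then use $H(\mu)\le\sum_xH(\mu_x)$. This gives
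\[
\log|D|-\theta m\log\rho\le\Phi(\mu)\le(1-\theta)H(\mu)\le(1-\theta)\log|\Omega|.
\]
Subtracting $(1-\theta)m\log\rho$ yields the density bound.

Now let $g=\sum_xu_x$ with $u_x\in V_x$, and let $g_x=\E[g\mid c(x)]$. As $g$ has mean zero, $(1+\varepsilon g)\mu$ is a distribution on $\Omega$ for all $\varepsilon$ near $0$. Its marginals are $(1+\varepsilon g_x)\mu_x$. By maximality,
\[
0\ge\frac{d^2}{d\varepsilon^2}\,\Phi\big((1+\varepsilon g)\mu\big)\Big|_{\varepsilon=0}
=-\|g\|^2+\theta\sum_x\|g_x\|^2 .
\]
Hence, by the Cauchy--Schwarz inequality,
\[
\|g\|^2=\sum_x\langle g_x,u_x\rangle\le\theta^{-1/2}\,\|g\|\Big(\sum_x\|u_x\|^2\Big)^{1/2},
\]
which gives \eqref{eq:spectral} with $\Lambda=1/\theta$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $\mu$ be $\Lambda$-spectrally independent with $0<\Lambda<2$. For each $x$, let $F_x:\Omega^2\to\mathbb R$ be such that $F_x(\sigma,\tau)$ depends only on $(\sigma(x),\tau(x))$ and has mean zero in each argument when the other is fixed. If $\sum_xF_x=0$, then $F_x=0$ for all $x$.
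\end{lemma}

\begin{proof}
Choose an orthonormal basis $(e_{x,k})_k$ of each $V_x$, and let $G$ be the Gram matrix of all these vectors, arranged in blocks indexed by $X$. The diagonal blocks of $G$ are identity matrices. By \eqref{eq:spectral}, the matrix $K=\Lambda I-G$ is positive semidefinite.

We can write $F_x(\sigma,\tau)=\sum_{k,l}M^x_{kl}\,e_{x,k}(\sigma)e_{x,l}(\tau)$. Let $M$ be the block diagonal matrix with blocks $M^x$, and let $S=\tr(M^{\top}M)$. In $L^2(\mu\otimes\mu)$,
\[
\tr(M^{\top}GMG)=\Big\|\sum_xF_x\Big\|^2=0 .
\]
Since $MM^{\top}$ and $M^{\top}M$ are block diagonal, $\tr(M^{\top}GM)=\tr(M^{\top}MG)=S$. The product of the positive semidefinite matrices $M^{\top}KM$ and $K$ has nonnegative trace. Therefore
\[
0\le\tr(M^{\top}KMK)=\Lambda^2S-2\Lambda S=\Lambda(\Lambda-2)S .
\]
As $0<\Lambda<2$, we get $S=0$, that is, $M=0$.
\end{proof}

\begin{lemma}\label{lem:unilateral}
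Let $\alpha$ be an independent CAF on $D$ that respects quotas. Let $\mu$ be a $\Lambda$-spectrally independent distribution on $D$ with $0<\Lambda<2$. Then each $\alpha_x$ is unilateral on the support $T_x$ of $\mu_x$.
\end{lemma}

\begin{proof}
For $p\in P$, let $f_{x,p}:T_x^N\to\{0,1\}$ be the indicator of $\alpha_x(t)=p$. Fix $p$, two individuals $i\ne j$, and classifications in $\Omega$ for all other individuals. Let $A_x(\sigma,\tau)$ be the value of $f_{x,p}$ when $i$ submits $\sigma\in\Omega$ and $j$ submits $\tau\in\Omega$. Because $\alpha$ respects quotas, $\sum_xA_x$ is constant. So the functions
\[
F_x=A_x-\E_\sigma A_x-\E_\tau A_x+\E_\sigma\E_\tau A_x
\]
sum to zero, where the expectations are under $\mu$. By Lemma~\ref{lem:tensor} they all vanish. Thus each $A_x$ is a function of $\sigma(x)$ plus a function of $\tau(x)$.

This holds for all $i\ne j$ and all choices for the other individuals. Hence the change in $f_{x,p}$ caused by altering one entry does not depend on the other entries, and so $f_{x,p}(t)=\sum_{i\in N}h_i(t_i)$ for some real functions $h_i$. Such a sum takes at least three values if two of its terms are nonconstant. Consequently $f_{x,p}$ depends on at most one individual.

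Suppose that $f_{x,p}$ and $f_{x,q}$ are nonconstant and depend on different individuals. Then $p\ne q$ and some column makes both equal to $1$, which is impossible. So all nonconstant $f_{x,p}$, $p\in P$, depend on the same individual, and $\alpha_x$ is unilateral on $T_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta\in(1/2,1)$. Apply Lemma~\ref{lem:unilateral} to the distribution given by Lemma~\ref{lem:entropy}. We obtain sets $T_x$ on which the $\alpha_x$ are unilateral. The associated subdomain contains $\Omega$, so its density is at least $\delta(D)^{1/(1-\theta)}$. There are finitely many families $(T_x)_{x\in X}$, so one of them occurs for a sequence of values of $\theta$ tending to $1/2$. That family is as required.
\end{proof}

\begin{corollary}\label{cor:sqrt}
If $D$ admits an independent and unanimous CAF that respects quotas and has no local dictator, then $|D|\le\rho^{m/2}$. For $\rho=2$ and even $m$, this bound is attained. For $m=\rho$, the largest size of such a domain lies between $\sqrt{m!}$ and $m^{m/2}\le e^{m/2}\sqrt{m!}$. Both lower bounds are realized by anonymous CAFs.
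\end{corollary}

\begin{proof}
The sets $T_x$ in Theorem~\ref{thm:main} must be singletons. Hence $\rho^{-m}\ge\delta(D)^2$, which is the upper bound. For $m=\rho$, use Example~\ref{ex:inv}. For $P=\{p,q\}$ and even $m$, arrange the objects in ordered pairs, and let $D$ consist of the $2^{m/2}$ classifications that separate every pair. Put the first object of a pair in $p$ if and only if someone does. Put the second in $q$ if and only if someone does. The outcome again separates every pair.
\end{proof}

The inequality $m!\le m^{m/2}$ holds for $m=2$ and fails for every larger $m$. The exceptional case $m=\rho=2$ found by \citet{CHOS} is thus an equality case of Corollary~\ref{cor:sqrt}. The square in Theorem~\ref{thm:main} is also the right loss at intermediate densities.

\begin{proposition}
Let $m=\rho$ and $2\le k\le m$. There is an independent and unanimous CAF on a domain $D$ with $\sqrt{k!}\,(m-k)!\le|D|\le k^{k/2}(m-k)!$ and with the following property. Whenever each $\alpha_x$ is unilateral on $T_x$, the associated subdomain satisfies $\delta(D')\le(2e)^m\delta(D)^2$.
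\end{proposition}

\begin{proof}
Let $X=P$ and fix $Z\subseteq X$ with $|Z|=k$. Let $D$ be the set of permutations that restrict to an involution of $Z$. The bounds on $|D|$ follow from Example~\ref{ex:inv} and Corollary~\ref{cor:sqrt}. Aggregate as in Example~\ref{ex:inv} on $Z$, and let one individual dictate on $X\setminus Z$. Then $|T_x|=1$ for $x\in Z$, so $|D'|\le(m-k)!$. It follows that
\[
\frac{\delta(D)^2}{\delta(D')}\ge\frac{k!\,(m-k)!}{m^m}\ge\frac{m!}{(2m)^m}\ge(2e)^{-m}
\]
whenever $D'$ is nonempty.
\end{proof}

Under unanimity, quotas can be dispensed with when $m$ is close to $\rho$. Put $h(j)=j^{j/2}/j!$, with $h(0)=1$. For $j\ge1$ we have $h(j+1)^2/h(j)^2=(1+1/j)^j/(j+1)$, so $h$ is nonincreasing and tends to $0$.

\begin{corollary}\label{cor:slack}
Let $\rho\le m<2\rho$. If $D$ admits an independent and unanimous CAF without a local dictator, then $|D|\le h(2\rho-m)\,|\C|$. If $\rho\to\infty$ and $m/\rho\to1$, the largest such domain has $|\C|^{1/2+o(1)}$ members.
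\end{corollary}

\begin{proof}
For $c\in\C$, let $J(c)$ be the number of categories that contain exactly one object. Let $Z(c)$ be the set of objects in the other categories. Partition $\C$ according to $Z(c)$ and the restriction of $c$ to it. A class with $J=j$ has $j!$ members, one for each bijection between the remaining $j$ objects and $j$ categories.

Suppose that all individuals submit members of $D$ from one class. By unanimity and independence, the outcome agrees with them on $Z(c)$. Being surjective, it then belongs to the same class. So $\alpha$ induces a CAF with $j$ objects and $j$ categories. By Corollary~\ref{cor:sqrt}, or trivially if $j\le1$, the domain contains at most a fraction $h(j)$ of the class. Hence, for any $m\ge\rho$,
\begin{equation}\label{eq:singletons}
|D|\le\sum_{c\in\C}h\big(J(c)\big).
\end{equation}
Since $m\ge J(c)+2(\rho-J(c))$, we have $J(c)\ge2\rho-m$, and the first claim follows.

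If $m/\rho\to1$, then $\rho!\le|\C|\le\rho^m$ gives $|\C|=\rho^{(1+o(1))\rho}$, while $h(2\rho-m)=\rho^{-(1/2+o(1))\rho}$. For the lower bound, use Example~\ref{ex:inv} on $\rho$ objects and fix the categories of the others.
\end{proof}

The CAF in Example~\ref{ex:inv} may give an object a category that nobody proposed. The next theorem shows that, for $m=\rho$, an independent CAF without local dictators must do so on any domain of more than exponential size.

\begin{theorem}\label{thm:supp}
Let $m=\rho$, and let $\alpha$ be an independent and supportive CAF on a domain $D$ with $|D|\ge12^m$. Then some individual is a dictator for some object on a set of three categories.
\end{theorem}

Together with Example~\ref{ex:stable}, this shows that, for $m=\rho$, the largest domain with an anonymous, supportive and independent CAF has $2^{\Theta(m)}$ members. For the proof, given $\tau\in D$, $x\in X$ and $b\in D_x\setminus\{\tau(x)\}$, define
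\[
Y(b)=\{y\ne x:\text{ no }c\in D\text{ has both }c(x)=b\text{ and }c(y)=\tau(y)\}.
\]
These are the objects whose category under $\tau$ rules out $b$ for $x$. Note that $\tau^{-1}(b)\in Y(b)$.

\begin{lemma}\label{lem:few}
Let $m=\rho$, and let $\alpha$ be an independent and supportive CAF on $D$. Suppose that there is no dictator for $x$ on any set of three categories. Then, for every $\tau\in D$ and every integer $r\ge1$, at most $9r$ categories $b\in D_x\setminus\{\tau(x)\}$ satisfy $|Y(b)|\le r$.
\end{lemma}

\begin{proof}
Suppose that the set $B$ of these categories has more than $9r$ elements. For each $b\in B$, fix $\sigma^b\in D$ with $\sigma^b(x)=b$. We first find distinct $a_1,a_2,a_3\in B$ such that, with indices modulo $3$,
\begin{equation}\label{eq:generic}
\tau^{-1}(a_j)\notin Y(a_i)\quad(i\ne j),\qquad
(\sigma^{a_{j+1}})^{-1}(a_j)\notin Y(a_{j+2})\quad(j=1,2,3).
\end{equation}
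Draw an ordered triple of distinct elements of $B$ uniformly. Conditionally on $a_i$, each of the six requirements on the left fails with probability at most $(r-1)/(|B|-1)$, since $\tau^{-1}(a_i)$ is one of the elements of $Y(a_i)$. Conditionally on $a_{j+1}$ and $a_{j+2}$, each of the three on the right fails with probability at most $r/(|B|-2)$. The total is at most $(9r-6)/(|B|-2)<1$, so a suitable triple exists. All objects named in \eqref{eq:generic} differ from $x$.

For $S\subseteq N$, put $\chi_j(S)=1$ if $\alpha_x$ selects $a_j$ when $S$ proposes $a_j$ and everyone else proposes $\tau(x)$. Put $\chi_j(S)=0$ otherwise. By supportiveness, $\chi_j(\emptyset)=0$.

\smallskip\noindent
(i) \emph{Let $i\ne j$ and let $S,S'\subseteq N$ be disjoint. Suppose that $S$ proposes $a_j$, that $S'$ proposes $a_i$, and that everyone else proposes $\tau(x)$. Then $\alpha_x$ selects $a_j$ if and only if $\chi_j(S)=1$.}

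Let $y=\tau^{-1}(a_j)$. By \eqref{eq:generic}, some $\tau'\in D$ has $\tau'(x)=a_i$ and $\tau'(y)=a_j$. Consider the profile in which $S$ submits $\sigma^{a_j}$ and everyone else submits $\tau$, and the profile obtained from it when $S'$ switches to $\tau'$. In both, no object other than $x$ and $y$ is proposed for $a_j$, so exactly one of these two receives $a_j$. The column of $y$ is the same in both profiles. Hence $x$ receives $a_j$ in both or in neither, which proves (i).

\smallskip\noindent
(ii) \emph{Let $(S_1,S_2,S_3)$ be a partition of $N$, with empty parts allowed. If each $S_l$ proposes $a_l$ and $\alpha_x$ selects $a_j$, then $\chi_j(S_j)=1$.}

By cyclic symmetry, take $j=1$, and suppose that $\chi_1(S_1)=0$. Let $S_1,S_2,S_3$ submit $\sigma^{a_1},\sigma^{a_2},\tau$ respectively. By (i), category $a_1$ goes to an object $y\ne x$. By supportiveness, $y$ is $(\sigma^{a_2})^{-1}(a_1)$ or $\tau^{-1}(a_1)$, so $y\notin Y(a_3)$. Choose $\tau'\in D$ with $\tau'(x)=a_3$ and $\tau'(y)=\tau(y)$, and let $S_3$ switch to $\tau'$. Now $y$ still receives $a_1$, and by hypothesis so does $x$. This is impossible in a bijection, which proves (ii).

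\smallskip
By (i), $\chi_j(S)=\chi_i(S')=1$ cannot hold for $i\ne j$ and disjoint $S,S'$. With (ii) and supportiveness, this gives
\[
\chi_1(S_1)+\chi_2(S_2)+\chi_3(S_3)=1
\]
for every partition, and the nonzero term indicates the selected category. Taking one part empty, we get $\chi_i(S)+\chi_j(N\setminus S)=1$ for all $i\ne j$. Hence $\chi_1=\chi_2=\chi_3=:\chi$ and $\chi(N)=1$. Moreover, $\chi(S\cup S')=\chi(S)+\chi(S')$ for disjoint $S,S'$. So there is $d\in N$ such that $\chi(S)=1$ exactly when $d\in S$. This individual is a dictator for $x$ on $\{a_1,a_2,a_3\}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supp}]
Suppose that there is no such dictator. Draw $\tau$ uniformly from $D$. Independently, give the objects independent uniform times $s_y\in[0,1]$. Let $K_x$ be the number of values of $c(x)$ among the $c\in D$ that agree with $\tau$ on every $y$ with $s_y<s_x$. Apply the chain rule in the order of the times and average over the times. This gives
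\[
\log|D|=H(\tau)\le\sum_x\E\log K_x .
\]
Condition on $\tau$ and on $s_x=s$. A category $b\ne\tau(x)$ is counted in $K_x$ only if no object of $Y(b)$ precedes $x$, which has probability $(1-s)^{|Y(b)|}$. By Lemma~\ref{lem:few}, the $k$th smallest of the positive integers $|Y(b)|$ is at least $\lceil k/9\rceil$. Therefore
\[
\E[K_x\mid\tau,\ s_x=s]\le1+9\sum_{r\ge1}(1-s)^r=\frac{9-8s}{s}.
\]
By Jensen's inequality,
\[
\E\log K_x\le\int_0^1\log\frac{9-8s}{s}\,ds=\frac98\log9<\log12 .
\]
Thus $|D|<12^m$, contrary to the hypothesis.
\end{proof}

We now allow any number of objects and impose only surjectivity on the outcome. By Example~\ref{ex:blocks}, almost all classifications can be kept when objects are plentiful. We show that, for a fixed society, no anonymous, supportive and independent CAF achieves this with substantially fewer objects.

\begin{theorem}\label{thm:threshold}
Let $m\ge\rho\ge15$ and put $\lambda=\rho(1-1/\rho)^{m/\rho}$. The largest density $\delta^*$ of a domain that admits an anonymous, supportive and independent CAF satisfies
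\[
1-2\lambda\le\delta^*\le e^{-\lambda/(8n)} .
\]
\end{theorem}

Each category will force a small loss of density. The next lemma lets us multiply these losses.

\begin{lemma}\label{lem:product}
Let $\rho\ge15$. For $x\in X$ and $p\in P$, let $Q_x(p)\subseteq P$ have between one and three elements. Suppose that, for each $x$, every category lies in $Q_x(p)$ for at most four values of $p$. Call $c,c'\in P^X$ \emph{$p$-equivalent} if, for every $x$, the categories $c(x)$ and $c'(x)$ are equal or both lie outside $Q_x(p)$. Let $E_p$ be the set of mappings that are $p$-equivalent to a member of the domain $D$. Then $\delta(D)^8\le\prod_{p\in P}\delta(E_p)$.
\end{lemma}

\begin{proof}
Let $u$ be the uniform distribution on $P$. Let $\kappa_{x,p}$ be the map on $P$ that merges all categories outside $Q_x(p)$ into one symbol. We first show that every distribution $\nu$ on $P$ satisfies
\begin{equation}\label{eq:oneobject}
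\sum_{p}\KL(\kappa_{x,p}\nu\,\|\,\kappa_{x,p}u)\le8\,\KL(\nu\,\|\,u).
\end{equation}
Put $\varphi(z,\gamma)=z\log(z/\gamma)-z+\gamma\ge0$, so that $\KL(\nu\|u)=\sum_{v\in P}\varphi(\nu(v),1/\rho)$. For $0<\gamma\le1/5$, consider $\psi(z)=\varphi(z,\gamma)-\varphi(1-z,1-\gamma)$. We have $\psi(\gamma)=\psi'(\gamma)=0$ and $\psi''(z)=1/z-1/(1-z)$. So $\psi$ is convex and nonnegative on $[0,1/2]$. It is concave on $[1/2,1]$, and $\psi(1)=\log(1/\gamma)-2(1-\gamma)\ge\log5-8/5>0$. Hence $\psi\ge0$ on $[0,1]$.

Take $Q=Q_x(p)$, $z=\nu(Q)$ and $\gamma=|Q|/\rho\le1/5$. By the log-sum inequality, $\varphi(z,\gamma)\le\sum_{v\in Q}\varphi(\nu(v),1/\rho)$. Thus
\[
\KL(\kappa_{x,p}\nu\,\|\,\kappa_{x,p}u)
=\sum_{v\in Q}\varphi(\nu(v),1/\rho)+\varphi(1-z,1-\gamma)
\le2\sum_{v\in Q}\varphi(\nu(v),1/\rho).
\]
Summing over $p$ proves \eqref{eq:oneobject}.

Now order $X$, draw $c$ uniformly from $D$, and let $\nu_x$ be the conditional law of $c(x)$ given the earlier values of $c$. Consider the relative entropy of the law of $(\kappa_{x,p}(c(x)))_{x\in X}$ with respect to $\bigotimes_x\kappa_{x,p}u$. It is at least $-\log\delta(E_p)$, because the support of the first law has mass $\delta(E_p)$ under the second. By the chain rule and convexity, it is at most $\sum_x\E\,\KL(\kappa_{x,p}\nu_x\|\kappa_{x,p}u)$. Summing over $p$ and using \eqref{eq:oneobject}, we obtain
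\[
-\sum_p\log\delta(E_p)\le8\sum_x\E\,\KL(\nu_x\,\|\,u)=-8\log\delta(D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The lower bound follows from Example~\ref{ex:blocks}. For the upper bound, let $\alpha$ be an anonymous, supportive and independent CAF on $D$. Extend each $\alpha_x$ to $P^N$ by selecting, outside $D_x^N$, the first proposed category in a fixed order. The extension is still anonymous and supportive.

Identify $P$ with the integers modulo $\rho$, and let $k=\lfloor n/2\rfloor$. For each unordered pair of distinct categories $p,q$, choose $r_{pq}\in\{p+1,q+1\}\setminus\{p,q\}$. Choose also a column $t_{pq}$ with $k$ entries $p$, with $k$ entries $q$ and, if $n$ is odd, with one entry $r_{pq}$.

Fix $x$. Orient each pair as $p\to q$ in such a way that $\alpha_x(t_{pq})\ne p$. Like every tournament, this one has a Hamiltonian path $p_1\to\dots\to p_\rho$. Call $p_\rho$ the \emph{top} of $x$, and set
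\[
Q_x(p_j)=\{p_j,\ p_{j+1},\ r_{p_jp_{j+1}}\}\quad(j<\rho),\qquad Q_x(p_\rho)=\{p_\rho\}.
\]
A category $v$ occurs once in the first position and at most once in the second. It occurs in the third only for an arc of the path that contains $v-1$, hence at most twice. So Lemma~\ref{lem:product} applies.

Fix $p$, and let $m_p$ be the number of objects with top $p$. We draw a random column for each object, independently across objects. If $x$ has top $p$, take a uniformly random constant column. Otherwise, let $q$ follow $p$ on the path of $x$. With probability $n/(k\rho)\le3/\rho$, take a uniformly random rearrangement of $t_{pq}$. For each individual, this part of the draw gives mass $1/\rho$ to each of $p$ and $q$, and mass at most $1/\rho$ to $r_{pq}$. Distribute the remaining probability over constant columns so that every entry is uniform on $P$. The constant column $(p,\dots,p)$ then receives no mass.

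The columns define mappings $c_1,\dots,c_n$, each uniform on $P^X$. With probability $(1-1/\rho)^{m_p}$, no column equals $(p,\dots,p)$. We claim that in this event some $c_i$ lies outside $E_p$.

Suppose not, and replace each $c_i$ by a $p$-equivalent member of $D$. A column of $x$ that rearranges $t_{pq}$ is unchanged, since its entries lie in $Q_x(p)$. By anonymity, $\alpha_x$ does not select $p$ there. Every other column still has no entry $p$, since $p\in Q_x(p)$. By supportiveness, $p$ is not selected there either. So the outcome leaves $p$ empty, and this contradiction proves the claim.

By the union bound, $(1-1/\rho)^{m_p}\le n\,(1-\delta(E_p))$. Since $\sum_pm_p=m$, Lemma~\ref{lem:product} and convexity give
\[
\delta(D)^8\le\exp\Big(-\frac1n\sum_p(1-1/\rho)^{m_p}\Big)\le e^{-\lambda/n}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $n$, let $\rho\to\infty$ with $m\ge\rho$, and write $m=\rho^2(\log\rho+z)$. The largest value of $|D|/|\C|$ over domains with an anonymous, supportive and independent CAF tends to $1$ if $z\to+\infty$, and to $0$ if $z\to-\infty$.
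\end{corollary}

\begin{proof}
From $-1/(\rho-1)\le\log(1-1/\rho)\le-1/\rho$ we get
\[
-\frac{\rho z+\log\rho}{\rho-1}\le\log\lambda\le-z .
\]
If $z\to+\infty$, then $\lambda\to0$ and the claim follows from Theorem~\ref{thm:threshold}. Let $z\to-\infty$, so that $\lambda\to\infty$. Passing to subsequences, we may assume that $m$ stays in one of three ranges.

If $m\ge2\rho\log\rho$, then $\delta(\C)\ge1-\rho e^{-m/\rho}\ge1-1/\rho$, and Theorem~\ref{thm:threshold} gives the claim.

If $\frac13\rho\log\rho\le m\le2\rho\log\rho$, then $\lambda\ge\rho/2$ for large $\rho$, so it suffices to show that $\delta(\C)\ge e^{-o(\rho)}$. Classify the objects uniformly at random. By Markov's inequality, with probability at least $1/2$ the first $\lceil m/2\rceil$ objects leave at most $2\rho^{5/6}$ categories empty. The next objects then fill these categories with probability at least $\rho^{-2\rho^{5/6}}=e^{-o(\rho)}$.

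If $m\le\frac13\rho\log\rho$, we use \eqref{eq:singletons}. Let $W_j$ be the number of classifications with $J=j$. As $h\le1$ and $h(j)\to0$, it suffices to show that $W_j/|\C|\to0$ for each fixed $j$. Assume $\rho\ge2(j+1)$. Take $c$ with $J(c)=j$ and one of its $\rho-j$ categories $p$ with several objects. Keep the first object of $p$. Move each of its other objects independently and uniformly to one of the other $\rho-j-1\ge\rho/2$ categories with several objects. The result $c'$ has $J(c')=j+1$.

Given $c'$, there are at most $j+1$ choices for $p$. The set $U$ of moved objects then determines $c$, and the move has probability at most $(2/\rho)^{|U|}$. Summing the probabilities of all moves, we obtain
\[
(\rho-j)W_j\le(j+1)(1+2/\rho)^m\,W_{j+1}\le(j+1)\rho^{2/3}\,|\C| ,
\]
which completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
\citet{CHOS} attribute the impossibility to the conflict between independence and surjectivity, with unanimity in a secondary role. When category sizes are prescribed, Theorem~\ref{thm:main} shows that the conflict does not depend on the shape of the domain either: a large enough cardinality suffices. The conclusion must be local. For $m=\rho$, confine two objects to two given categories, let one individual decide these objects, and let another decide the rest. This gives a CAF without an overall dictator on a domain of size $2(m-2)!$, for every $m\ge4$.

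The closest work on restricted domains of classifications is that of \citet{Craven}, who studies majority-based aggregators. For abstract sets of feasible evaluations, \citet{DH}, \citet{SX}, \citet{KKL} and \citet{F25} give structural criteria for the existence of nontrivial aggregators. Supportiveness comes from that literature. Excluding local dictators is the uniform non-dictatorship of \citet{KKL}; see also \citet{NP}. Our results differ in that they bound the size of the domain and allow outcomes outside it. In preference aggregation, a counterpart of Theorem~\ref{thm:supp} is the exponential bound on Condorcet domains that follows from \citet{Raz}.

One special case of Corollary~\ref{cor:sqrt} follows, up to an exponential factor, from earlier work. Suppose that $m=\rho$, that $n=2$, and that one symmetric function aggregates every object. Then no two members of the domain interchange the categories of two objects. \citet{Cibulka} shows that such families have at most $m^{m/2}e^{O(m)}$ members. Theorem~\ref{thm:supp} extends the exponential bound of \citet{KOW} from stable matchings to all domains of bijections with a supportive and independent CAF that has no local dictator. For stable matchings themselves, the base $3.55$ of \citet{PP} is better than ours.

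Several tools are borrowed. Spectral arguments for impossibility on full domains appear in \citet{Kalai} and, for bijections, in \citet{FF} and \citet{F26}. Condition \eqref{eq:spectral} is a form of the spectral independence of \citet{ALO}, here without conditioning. The functional in Lemma~\ref{lem:entropy} is familiar from entropic Brascamp--Lieb inequalities \citep{CC}, and linearizing an entropy inequality is standard. What we add is the use of its maximizer to handle an arbitrary domain, together with the fact that every constant below $2$ forces unilateral decisions. The random order in the proof of Theorem~\ref{thm:supp} follows \citet{Rad} and \citet{PP}, with Lemma~\ref{lem:few} replacing the structure theory of stable matchings. Lemma~\ref{lem:product} is a variant of Shearer's inequality \citep{CGFS}.

Some questions remain. For $m=\rho$, a factor of at most $e^{m/2}$ separates the bounds of Corollary~\ref{cor:sqrt}, and we do not know whether the involutions form a largest domain. Without quotas, we have not determined the order of the logarithm of the largest density when $2\rho\le m$ and $m=o(\rho^2)$. Finally, the upper bound in Theorem~\ref{thm:threshold} uses supportiveness and weakens as $n$ grows. We do not know whether the threshold of Corollary~\ref{cor:threshold} persists when supportiveness is relaxed to unanimity, or whether it holds uniformly in the size of the society.

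\end{document}
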